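# Barely Stable Bohemian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a complex symmetric matrix with entries $-1\pm i$ lie in the closed left half-plane. Corless, Labahn, Piponi and Rafiee Sevyeri proved this, and computed that at dimension $m=6$ a stable matrix of this family can have an eigenvalue about $10^{-5}$ from the imaginary axis. We show that the least such distance is $m^{-\Theta(m^2)}$. For $m\ge2$ it is at least $(8m)^{-m^2/2}$, and we construct explicit stable matrices for which it is at most $m^{-(1/4-o(1))m^2}$. The same order occurs with the imaginary part of the eigenvalue in any fixed open interval, with a constant in the exponent that depends on the interval.

## 1 Introduction

A family of matrices is called *Bohemian* when its entries all come from one finite set, the *population*. This paper concerns the family $\mathcal A_m$ of complex symmetric matrices of dimension $m$ with population $-1\pm i$. Corless, Labahn, Piponi and Rafiee Sevyeri [4, §4.1] proved that its eigenvalues lie in the box

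$$-m\le\Re(\lambda)\le0,\qquad -m\le\Im(\lambda)\le m .$$

A matrix is *stable* if all its eigenvalues satisfy $\Re(\lambda)<0$. The exhaustive computation in [4, §6] found that about 46% of $\mathcal A_6$ is stable, and that the largest real part among the stable matrices is about $-1.03\cdot10^{-5}$. Those authors recommend deciding stability exactly, because rounding can move an eigenvalue across the axis.

We determine how far the right-hand edge of the box can be moved for stable matrices, up to a factor of two in the exponent. If $\delta_m$ is the least distance from the axis to an eigenvalue of a stable member of $\mathcal A_m$, then

$$m^{-(1/2+o(1))m^2}\ \le\ \delta_m\ \le\ m^{-(1/4-o(1))m^2}. \tag{1}$$

The lower bound is a resultant argument of a classical kind, in the spirit of Mahler [9]. The main contribution is the construction that gives the upper bound.

Very small quantities attached to matrices with small entries have a long history. Graham and Sloane [7] asked how close to singular an invertible $0$–$1$ matrix can be. Alon and Vũ [3], building on Håstad [8], showed that the least possible singular value is $m^{-(1/2+o(1))m}$. That exponent is linear in the dimension.

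The closest earlier work with a quadratic exponent is by Abrams, Landau, Pommersheim and Srivastava [1]. They construct nonsymmetric $0$–$1$ matrices with two eigenvalues at distance at most $2^{-(1/64-o(1))m^2}$, by realizing polynomials of Mignotte [11] as factors of characteristic polynomials. We also use Mignotte's idea of producing a tiny root and then raising it to a high power. Our matrices must be symmetric, however, and stability is a condition on the whole spectrum: while one eigenvalue is pushed towards the axis, none of the others may land on it. We know of no earlier asymptotic estimate for $\delta_m$.

There is also a connection to graph theory. Stability in $\mathcal A_m$ turns out to be controllability, in the sense of Godsil [6], of a graph in which loops are allowed. Part of our construction follows the pattern of the anti-regular graphs, whose spectra are studied in [2].

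## 2 Organization of the paper

Section 3 states the questions and fixes notation. Section 4 contains the theorems and their proofs. The lower bound is Theorem 3, the construction is completed in Theorem 6 and Corollary 7, and Theorem 10 moves the nearly imaginary eigenvalue to other heights. Section 5 describes the consequences for numerical stability tests, and Section 6 lists what remains open.

## 3 Some questions about stability

The *margin* of $A\in\mathcal A_m$ is $\delta(A)=\min(-\Re\lambda)$, taken over its eigenvalues. Thus

$$\delta_m=\min\{\delta(A): A\in\mathcal A_m\text{ is stable}\}.$$

The first question is how fast $\delta_m$ tends to zero. The second is geometric: are extremely small margins tied to one special point of the axis, or do they occur at every height?

We write $\mathbf e$ for the all-ones vector, $E=\mathbf e\mathbf e^T$, and $e_j$ for the coordinate vectors, with dimensions given by the context. Norms are Euclidean. Each member of $\mathcal A_m$ has a unique expression

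$$A=A(B)=-(1+i)E+2iB$$

with $B$ a symmetric $0$–$1$ matrix. A real symmetric matrix is *controllable* if none of its eigenvectors $x$ satisfies $\mathbf e^Tx=0$.

## 4 The Distance to the Imaginary Axis

### 4.1 Complex Symmetric Matrices

**Lemma 1.** *If $A=A(B)$ and $Ax=\lambda x$ with $\|x\|=1$, then $\Re\lambda=-|\mathbf e^Tx|^2$. The matrix $A$ is stable if and only if $B$ is controllable.*

*Proof.* We have $\lambda=x^*Ax=-(1+i)|\mathbf e^Tx|^2+2i\,x^*Bx$, and $x^*Bx$ is real. This gives the formula. Hence $A$ fails to be stable exactly when it has an eigenvector with $\mathbf e^Tx=0$. On vectors with $\mathbf e^Tx=0$, the matrices $A$ and $2iB$ agree. ∎

For a general non-normal matrix, an approximate eigenvector says little about the eigenvalues. On the imaginary axis our family behaves much better. The next lemma is a simple form of an estimate of Davies and Simon [5].

**Lemma 2.** *Let $A\in\mathcal A_m$, let $y$ be real, and let $v$ be a unit vector. Then $A$ has an eigenvalue within distance $2m\|(A-iyI)v\|$ of $iy$.*

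*Proof.* Let $d$ be the distance from $iy$ to the spectrum. We may assume $d>0$. Put $R=(A-iyI)^{-1}$. Then

$$R+R^*=R^*(A+A^*)R=-2R^*ER$$

is negative semidefinite. Let $T$ be an upper triangular matrix unitarily similar to $R$. Its diagonal entries have modulus at most $1/d$. The $2\times2$ principal minors of $T+T^*$ are nonnegative, so for $j<l$,

$$|T_{jl}|^2\le4\,\Re T_{jj}\,\Re T_{ll}\le4/d^2 .$$

Therefore $\|R\|\le2m/d$, and $1=\|v\|\le(2m/d)\|(A-iyI)v\|$. ∎

### 4.2 An Empty Strip

**Theorem 3.** *Let $m\ge2$. Every eigenvalue $\lambda$ of a matrix $A\in\mathcal A_m$ satisfies either $\Re\lambda=0$ or $\Re\lambda\le-(8m)^{-m^2/2}$.*

*Proof.* Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues off the axis, listed with multiplicity, and suppose $\lambda=\lambda_1$. By Lemma 1 they have negative real parts.

The roots of $\det(zI+\bar A)$ are the reflections in the imaginary axis of the roots of $\det(zI-A)$. So the monic greatest common divisor of these two polynomials over $\mathbb Q(i)$ consists of exactly the roots on the axis, with their full multiplicities. Dividing it out leaves $\prod_j(z-\lambda_j)$ and $\prod_j(z+\bar\lambda_j)$. Their coefficients are algebraic integers in $\mathbb Q(i)$, so their resultant is a Gaussian integer. It is nonzero, and hence

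$$\prod_{j,l=1}^r|\lambda_j+\bar\lambda_l|\ge1 .$$

Schur's inequality gives $\sum|\lambda_j|^2\le\sum|A_{jl}|^2=2m^2$. The squares of the $r^2$ factors therefore sum to at most $8rm^2$.

Remove the factor $|\lambda_1+\bar\lambda_1|=2|\Re\lambda|$, and append $m^2-r^2$ factors equal to $1$. We now have $L=m^2-1$ factors whose squares sum to at most $8rm^2+m^2-r^2\le8m^3$. By the inequality of arithmetic and geometric means, their product is at most

$$(8m^3/L)^{L/2}=(8m)^{L/2}(1+1/L)^{L/2}\le2(8m)^{L/2}.$$

Thus $|\Re\lambda|\ge\frac14(8m)^{-L/2}\ge(8m)^{-m^2/2}$, because $\sqrt{8m}\ge4$. ∎

### 4.3 Hadamard Matrices and Pisot Units

The construction has two parts, a *core* and a *border*. The core must have an eigenvalue as small as the singular values in [3], and it must also be controllable. We obtain both properties by arranging that its determinant is $1$ and that only one of its eigenvalues lies in $[-1,1]$. The standard irreducibility argument for Pisot polynomials then applies.

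**Theorem 4.** *Let $\mu\ge64$ be an integer for which a Hadamard matrix of order $4\mu$ exists, and put $k=16\mu-4$. There is a symmetric $0$–$1$ matrix $K$ of dimension $k$ that is nonsingular, is controllable, and has an eigenvalue of modulus less than $\mu^{-k/2}$.*

*Proof.* Put $q=4\mu-1$. Normalize the Hadamard matrix so that its first row and column consist of ones. Delete that row and column, and then replace each $1$ by $0$ and each $-1$ by $1$. The resulting $q\times q$ matrix $X$ satisfies

$$EX=2\mu E,\qquad X^TX=\mu(I+E).$$

For the $0$–$1$ matrix $Y=(E-X)^T$ it follows that

$$YX=\mu(E-I),\qquad YY^T=\mu I+(\mu-1)E .$$

In particular, all singular values of $X$ and $Y$ are at least $\sqrt\mu$.

Let $N$ be the shift given by $Ne_j=e_{j+1}$ for $j<q$ and $Ne_q=0$. Let $P=\operatorname{diag}(1,\dots,1,0)$. Define the $0$–$1$ matrices

$$C=\begin{bmatrix}I&X\\NY&E-P\end{bmatrix},\qquad K=\begin{bmatrix}0&C\\C^T&I\end{bmatrix},$$

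of dimensions $2q$ and $4q=k$. Let $\sigma_1\le\dots\le\sigma_{2q}$ be the singular values of $C$.

*Step 1: $\det C=\pm1$.* Since $NP=N$, the Schur complement of the block $I$ in $C$ is

$$E-P-\mu N(E-I)=(I-\mu N)(E-P).$$

The first factor has determinant $1$. The second has an integer inverse, because $(E-P)z=w$ is solved by

$$z_j=w_q-w_j\quad(j<q),\qquad z_q=\sum_{j<q}w_j-(q-2)w_q . \tag{2}$$

*Step 2: $\sigma_1\le\mu^{-q}$.* Solve $C(y,z)=(0,e_1)$. Then $w=(E-P)z$ satisfies $(I-\mu N)w=e_1$, so $w_j=\mu^{j-1}$. By (2), $|z_q|\ge(q-3)\mu^{q-1}\ge\mu^q$. Hence $\|C^{-1}\|\ge\mu^q$.

*Step 3: $\sigma_2\ge5/3$.* Write

$$C=\begin{bmatrix}I&0\\E/(2\mu)&I\end{bmatrix}\begin{bmatrix}0&X\\NY&0\end{bmatrix}+\begin{bmatrix}I&0\\0&-P\end{bmatrix}.$$

The inverse of the first matrix on the right has norm at most $1+q/(2\mu)<3$. The last matrix has norm $1$.

Consider the hyperplane of vectors $v=(y,z)$ with $(Yy)_q=0$. There $\|NYy\|=\|Yy\|$, so the middle matrix stretches $v$ by at least $\sqrt\mu$. On this hyperplane, therefore,

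$$\|Cv\|\ge(\sqrt\mu/3-1)\|v\|\ge\tfrac53\|v\|.$$

The Courant–Fischer theorem gives $\sigma_2\ge5/3$.

*Step 4: the spectrum of $K$.* By the singular value decomposition of $C$, the matrix $K$ is orthogonally similar to the direct sum of the blocks $\begin{bmatrix}0&\sigma_j\\ \sigma_j&1\end{bmatrix}$. Its eigenvalues are thus $-t_j$ and $1+t_j$, where $t_j>0$ and $t_j(1+t_j)=\sigma_j^2$. Also $\det K=(\det C)^2=1$.

For $j\ge2$ we have $\sigma_j^2>2$, so $t_j>1$. Hence exactly one eigenvalue, counted with multiplicity, lies in $[-1,1]$. It is $-t_1$, and $t_1<\sigma_1^2\le\mu^{-2q}=\mu^{-k/2}$.

*Step 5: controllability.* Every nonconstant monic integer factor of $\det(zI-K)$ has constant term $\pm1$, so it has a root of modulus at most $1$. Only one such root is available, so the polynomial is irreducible over $\mathbb Q$.

The rational span of $\mathbf e,K\mathbf e,K^2\mathbf e,\dots$ is a nonzero invariant subspace, and is therefore all of $\mathbb Q^k$. If $Kx=\theta x$ and $\mathbf e^Tx=0$, then $(K^j\mathbf e)^Tx=0$ for every $j$. This forces $x=0$. ∎

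**Remark 1.** The core cannot be improved to leading order. By Cramer's rule and Hadamard's inequality, every nonsingular $0$–$1$ matrix of dimension $k$ has an inverse of norm at most $k^{(k+1)/2}$.

### 4.4 Bordered Matrices

Let $K$ be any symmetric $0$–$1$ matrix of dimension $k<m$. For $k<j\le m$, put $b_j=0$ if $j-k$ is odd and $b_j=1$ if $j-k$ is even. Define the $m\times m$ matrix $B=B_m(K)$ by

$$B_{jl}=\begin{cases}K_{jl},&j,l\le k,\\ b_{\max(j,l)},&\text{otherwise.}\end{cases}$$

So $K$ is wrapped in alternating layers of zeros and ones. For an eigenvector with a small eigenvalue, each layer will shrink the coordinate sum by a factor comparable to that eigenvalue.

**Lemma 5.** *Let $B=B_m(K)$.*

*(a) If $K$ is nonsingular and controllable, then $B$ is controllable. If in addition $m-k$ is even, then $B$ is nonsingular.*

*(b) Suppose $(B+cE)x=\theta x$ and $\|x\|=1$, where $c,\theta\in\mathbb C$ satisfy $|b_m+c|\ge1/2$ and $|\theta|\le1/6$. Then $|\mathbf e^Tx|\le\sqrt k\,(3|\theta|)^{m-k}$.*

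*(c) If $\tau$ is an eigenvalue of $K$, there is a unit vector $u$ with $\mathbf e^Tu=0$ and $\|Bu\|\le|\tau|$.*

*Proof.* Suppose $(B+cE)x=\theta x$. Put $s_j=x_1+\dots+x_j$ and $x'=(x_1,\dots,x_k)$. For $j>k$, row $j$ reads

$$cs_m+b_js_j+\sum_{l>j}b_lx_l=\theta x_j .$$

The last row, and the differences of consecutive rows, give

$$(b_m+c)s_m=\theta(s_m-s_{m-1}), \tag{3}$$

$$(b_j-b_{j+1})s_j=\theta(2s_j-s_{j-1}-s_{j+1})\qquad(k<j<m). \tag{4}$$

Here $b_j-b_{j+1}=\pm1$.

(a) Take $c=0$ and suppose $s_m=0$. We show that $x=0$.

If $\theta\ne0$, then (3) and (4) give in turn $s_{m-1}=\dots=s_k=0$. So $x_j=0$ for $j>k$, and $Kx'=\theta x'$ with $\mathbf e^Tx'=0$. Since $K$ is controllable, $x'=0$.

If $\theta=0$, then (4) and $s_m=0$ give $s_j=0$ for every $j>k$. So $x_j=0$ for $j>k+1$. Because $b_{k+1}=0$, the first $k$ rows say that $Kx'=0$. Hence $x'=0$, and then $x_{k+1}=s_{k+1}=0$.

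This proves controllability. If $m-k$ is even, the last row of $B$ is $\mathbf e^T$. A null vector would then have $s_m=0$, which we have just excluded.

(b) By (3), $(\frac12-\frac16)|s_m|\le|\theta||s_{m-1}|$, so $|s_m|\le3|\theta||s_{m-1}|$.

Suppose that $k<j<m$ and $|s_{j+1}|\le3|\theta||s_j|$. Then $|s_{j+1}|\le|s_j|$, and (4) gives $(1-3|\theta|)|s_j|\le|\theta||s_{j-1}|$. So $|s_j|\le3|\theta||s_{j-1}|$ as well. By downward induction, $|s_m|\le(3|\theta|)^{m-k}|s_k|$. Finally, $|s_k|\le\sqrt k$.

(c) Let $Kv=\tau v$ with $\|v\|=1$, and put $\tilde v=(v,-\mathbf e^Tv,0,\dots,0)$. Then $\mathbf e^T\tilde v=0$ and $\|\tilde v\|\ge1$. Every row of $B$ after the $k$th is constant in its first $k+1$ entries, and $b_{k+1}=0$. Hence $B\tilde v=(\tau v,0,\dots,0)$. Take $u=\tilde v/\|\tilde v\|$. ∎

**Remark 2.** Taking $K=[1]$ in (a) shows that $\mathcal A_m$ contains a stable matrix in every dimension, so $\delta_m$ is always defined.

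**Theorem 6.** *Let $\mu$, $k$ and $K$ be as in Theorem 4, and let $k<m\le\mu^{k/2}/12$. Then $A=A(B_m(K))$ is stable, and*

$$0<\delta(A)\le k\left(6m\,\mu^{-k/2}\right)^{2(m-k)} .$$

*Proof.* Write $B=B_m(K)$. Stability follows from Lemma 5(a) and Lemma 1.

By Lemma 5(c), there is a unit vector $u$ with $\|Au\|=2\|Bu\|\le2\mu^{-k/2}$. Lemma 2 with $y=0$ then gives an eigenvalue $\lambda=2i\theta$ of $A$ with

$$|\theta|\le2m\,\mu^{-k/2}\le1/6 .$$

Let $x$ be a corresponding unit eigenvector. We have $A=2i(B+cE)$ with $c=(i-1)/2$, and both $|c|$ and $|1+c|$ exceed $1/2$. Lemma 1 and Lemma 5(b) now give

$$-\Re\lambda=|\mathbf e^Tx|^2\le k\,(3|\theta|)^{2(m-k)},$$

which is at most the stated bound. ∎

**Corollary 7.** *The bounds (1) hold as $m\to\infty$ through all the integers.*

*Proof.* The lower bound is Theorem 3. For the upper bound, let $q$ be the largest prime with $q\equiv3\pmod4$ and $q\le m/8$. The prime number theorem for arithmetic progressions gives $q\sim m/8$. Paley [12] constructed a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$.

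For large $m$, Theorem 6 therefore applies with $\mu=(q+1)/4\sim m/32$ and $k=4q\sim m/2$. It gives

$$\log\delta_m\le-k(m-k)\log\mu+O(m\log m)=-\left(\tfrac14-o(1)\right)m^2\log m .$$

This is the upper bound in (1). ∎

**Remark 3.** Take $\mu=64$, so that $k=1020$, and take $m=2040$. The matrix of Theorem 6 is stable, and its margin is less than $10^{-1{,}870{,}000}$.

**Remark 4.** The same matrix $B$ works for every population $a\pm bi$ with real $a<0$ and real $b\ne0$. In that case $A=2bi(B+cE)$ with $\Re c=-1/2$, and $\Re\lambda=a|\mathbf e^Tx|^2$. The proofs of Lemma 2 and Theorem 6 are unchanged, and the bound in Theorem 6 is multiplied by $|a|$.

### 4.5 Other Heights Along the Edge

The eigenvalue in Theorem 6 lies very close to the origin. Two more lemmas let us move it. Both involve Boole's map

$$\beta(\theta)=\theta-1/\theta .$$

The first lemma attaches a pendant vertex to every vertex of a graph. The effect of that operation on controllability is known from work on walk matrices [10]. The second lemma is a classical property of $\beta$. We include both short proofs.

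**Lemma 8.** *Let $B$ be a nonsingular controllable symmetric $0$–$1$ matrix. Then*

$$\widehat B=\begin{bmatrix}B&I\\I&0\end{bmatrix}$$

*has the same properties. If $v$ is a unit eigenvector of $B$ with eigenvalue $\tau$, and $\beta(\theta)=\tau$, then $\widehat B$ has a unit eigenvector $w$ with eigenvalue $\theta$ and $|\mathbf e^Tw|\le\sqrt2\,|\mathbf e^Tv|$.*

*Proof.* We have $\det\widehat B=\pm1$. The eigenvectors of $\widehat B$ with eigenvalue $\theta$ are exactly the vectors $(\theta v,v)$ with $v\ne0$ and $Bv=\beta(\theta)v$. Such a vector has coordinate sum $(1+\theta)\mathbf e^Tv$. The second factor is nonzero by controllability. The first is nonzero because $\beta(-1)=0$ and $B$ is nonsingular. The final bound follows from $|1+\theta|\le\sqrt{2(1+\theta^2)}$. ∎

**Lemma 9.** *The set $Z$ of real numbers that reach $0$ after finitely many applications of $\beta$ is dense in $\mathbb R$.*

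*Proof.* Suppose a nonempty open interval $J$ misses $Z$. Then each $J_n=\beta^n(J)$ is an interval that misses $Z$, and in particular misses $0$ and $\pm1$. Since $\beta'(\theta)=1+\theta^{-2}$, the lengths of the $J_n$ never decrease, and they at least double whenever $J_n\subset(-1,1)$.

For $|\theta|>1$ we have $|\beta(\theta)|=|\theta|-1/|\theta|$, so no orbit stays outside $[-1,1]$ forever. Thus $J_n\subset(-1,1)$ infinitely often. This contradicts the growth of the lengths. ∎

**Theorem 10.** *For every nonempty open interval $J\subset\mathbb R$ there is a constant $\gamma>0$ with the following property. For all sufficiently large $m$, some stable matrix in $\mathcal A_m$ has an eigenvalue $\lambda$ with*

$$\Im\lambda\in J,\qquad -m^{-\gamma m^2}\le\Re\lambda<0 .$$

*Proof.* By Lemma 9, choose $\theta_0$ and $r\ge0$ with $2\theta_0\in J$ and $\beta^r(\theta_0)=0$. Let $n$ be the largest even integer with $2^rn<m$. Choose $\mu$, $k$ and $K$ as in Corollary 7, with $n$ in place of $m$.

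Since $n-k$ is even, $B=B_n(K)$ is nonsingular and controllable by Lemma 5(a). It is real symmetric, so Lemma 5(c) shows that it has an eigenvalue $\tau$ with $|\tau|\le\mu^{-k/2}$. Apply Lemma 5(b) with $c=0$ and $b_n=1$. A corresponding unit eigenvector $v$ then satisfies

$$|\mathbf e^Tv|\le\sqrt k\,(3\mu^{-k/2})^{n-k}=n^{-(1/8-o(1))n^2}.$$

The two inverse branches of $\beta$ are $\tau\mapsto(\tau\pm\sqrt{\tau^2+4})/2$, and both are $1$-Lipschitz on $\mathbb R$. Apply Lemma 8 a total of $r$ times, using the branches that carry $0$ to $\theta_0$. We obtain a nonsingular controllable matrix $B'$ of dimension $2^rn$. It has an eigenvalue $\theta$ with a unit eigenvector $w$, where

$$|\theta-\theta_0|\le|\tau|,\qquad|\mathbf e^Tw|\le2^{r/2}|\mathbf e^Tv| .$$

The matrix $A=A(B_m(B'))$ is stable by Lemma 5(a) and Lemma 1. Extend $w$ by zeros to dimension $m$. Every coordinate of $(A-2i\theta I)w$ equals $(-1\pm i)\mathbf e^Tw$. By Lemma 2, $A$ has an eigenvalue $\lambda$ with

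$$|\lambda-2i\theta|\le2m\sqrt{2m}\,|\mathbf e^Tw|\le m^{-(4^{-r}/8-o(1))m^2}.$$

Since $\theta$ is real and tends to $\theta_0$, any positive $\gamma<4^{-r}/8$ will do. ∎

**Remark 5.** So restricting to a fixed open interval of heights cannot widen the empty strip of Theorem 3 to $m^{-o(m^2)}$, even for stable matrices.

## 5 On Computation

These theorems quantify the warning in [4] about rounding errors. Consider testing stability by enclosing each eigenvalue in a disk of radius $\eta$ and looking at the real parts.

By Theorem 3, any $\eta<\frac12(8m)^{-m^2/2}$ is enough to distinguish the eigenvalues on the axis from those off it. Conversely, take the stable matrices of Corollary 7 and centre the disks at their exact eigenvalues. One of the disks still meets the axis unless $\eta\le m^{-(1/4-o(1))m^2}$. The worst-case accuracy needed by this test is therefore $\Theta(m^2\log m)$ bits.

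By comparison, each coefficient of the characteristic polynomial is a Gaussian integer with only $O(m\log m)$ bits, by Hadamard's inequality. Our lower bound on accuracy concerns the enclosure test only, and does not restrict exact methods such as the Routh–Hurwitz criterion.

## 6 Concluding remarks

Stability in $\mathcal A_m$ guarantees that solutions of $\dot y=Ay$ decay, but it guarantees very little about the rate. By Corollary 7, a solution can take time at least $m^{(1/4-o(1))m^2}$ to lose half its norm.

We have found the order of $\log(1/\delta_m)$, but not its leading constant. The lower and upper limits of $\log(1/\delta_m)/(m^2\log m)$ lie between $1/4$ and $1/2$, and we do not know whether they agree. We also do not know whether $\gamma$ in Theorem 10 can be chosen independently of the interval, or what happens at heights proportional to $m$.

Stable upper Hessenberg matrices with population $\{-1,-1\pm i\}$ are also computed in [4]. Our construction is symmetric and dense, so it does not apply to them, and we leave their least margin open.

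## References

1. A. Abrams, Z. Landau, J. Pommersheim and N. Srivastava. On eigenvalue gaps of integer matrices. arXiv:2212.07032.
2. C. O. Aguilar, J. Lee, E. Piato and B. J. Schweitzer. Spectral characterizations of anti-regular graphs. *Linear Algebra Appl.* 557 (2018).
3. N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79 (1997).
4. R. M. Corless, G. Labahn, D. Piponi and L. Rafiee Sevyeri. Bohemian matrix geometry. arXiv:2202.07769.
5. E. B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *J. Approx. Theory* 141 (2006).
6. C. Godsil. Controllable subsets in graphs. *Ann. Comb.* 16 (2012).
7. R. L. Graham and N. J. A. Sloane. Anti-Hadamard matrices. *Linear Algebra Appl.* 62 (1984).
8. J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7 (1994).
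9. K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Math. J.* 11 (1964).
10. L. Mao, F. Liu and W. Wang. A new method for constructing graphs determined by their generalized spectrum. *Linear Algebra Appl.* 477 (2015).
11. M. Mignotte. Some useful bounds. In *Computer Algebra*, Springer, 1982.
12. R. E. A. C. Paley. On orthogonal matrices. *J. Math. Phys.* 12 (1933).
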